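# Two-Phase Value Iteration with a Narrow Gaussian-Kernel Critic: Stability from Controllability and Divergence from Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process critic alternates between retuning its kernel and updating the values of its samples. Gaussian regression can enlarge the maximum norm, so this iteration need not be a contraction. This paper shows that the control structure of the plant can take the place of contraction. We consider deterministic Lipschitz plants, a small regression noise level, and short length scales that remain well above the resolution of the sample set. Within stated ranges, the hyperparameters may change arbitrarily at every step. First, suppose that the plant is static feedback linearizable and its state and action limits are soft. Then, for every discount factor, Lipschitz reward, and initial critic, the iteration enters and stays in a small uniform neighborhood of the optimal $Q$ function. With $L$ samples in $d$ state-action dimensions and suitable ranges, its radius is the optimal $L^{-1/d}$, up to logarithms. Second, allow hard limits in a regulation problem with quadratic cost bounds, a sufficiently large discount factor, and a controllable linearization. Then the radius $L^{-1/d+o(1)}$ is reached from any fixed Lipschitz initial critic. Neither result assumes Bellman completeness or a bound on the fitting errors. Finally, for every discount factor in $(0.918,1)$, we give a strongly unstable scalar plant with hard limits on which the same iteration, started from zero, diverges at all sufficiently fine resolutions.

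## 1. Introduction

Reinforcement learning in continuous spaces needs a model of the value function. Gaussian processes (GPs) are attractive for this purpose, since their structure comes from the samples and their hyperparameters can be fitted by evidence maximization. They underlie GP dynamic programming [1, 2] and are closely related to kernel-based adaptive critic designs [3].

Chen et al. [4] identified the central difficulty of such a critic: the hyperparameters are fitted to values that are themselves computed with those hyperparameters. They proposed a two-phase iteration and tested it on inverted pendulums with bounded inputs. Their Lyapunov argument depends on an inequality coupling the two phases, numbered (36) in their paper, and they left open how to guarantee it.

Even with a fixed approximator, fitted value iteration can diverge [5, 6]. One remedy is to use a nonexpansive approximator, as in the work of Gordon [7], Ormoneit and Sen [8], and recently Wang [9]. This excludes ordinary GP regression, whose weights have both signs.

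Another approach assumes that Bellman targets can always be fitted well. Munos and Szepesvári [10] combine a small inherent Bellman error with density-ratio bounds, which typically fail for deterministic plants. Haußmann et al. [11] cover deterministic dynamics and continuous actions, but their rates use a bounded Bellman-complete class with regular residuals. Heydari [12] and Duan and Wainwright [13] derive control guarantees from bounds on fitting errors or Bellman residuals. For an unconstrained GP critic, however, keeping these errors small is the very issue: each fit can create oscillations that make the next target harder to fit.

This paper derives stability from properties of the plant. Maximization over a continuous action flattens the target in the directions that the action can compensate. GP regression nearly commutes with translations, so it preserves this flatness even while it overshoots. Controllability then spreads the flatness to all directions in finitely many steps. For dense samples, short length scales, and small noise, this yields one Lyapunov function valid for all admissible hyperparameters. Theorem 4 treats deadbeat controllable plants with soft limits, and Theorem 5 treats regulation problems with quadratic cost bounds. Theorem 10 shows that saturation can defeat the mechanism.

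The closest precedent known to us is the work of Ferretti [14], who used regularity produced by minimization to control high-order interpolation for one-dimensional convex Hamilton–Jacobi equations. There the control acts in every state direction. Here a single input may drive many states, and the regularity must survive several regressions. We also borrow the equivalent-kernel viewpoint [15, 16]. Cancelling a state perturbation by a control has an analogue in ergodic theory [17].

## 2. Description of the Problem

### 2.1. The Plant

Let $\mathcal S\subset\mathbb R^N$ and $\mathcal A\subset\mathbb R^M$ be compact boxes with nonempty interiors. Write $x=(s,a)$, $\Omega=\mathcal S\times\mathcal A$, and $d=N+M$. Let $\Omega^+$ be a compact box containing $\Omega$ in its interior. Fix $\beta\in(0,1)$ and Lipschitz maps

$$F:\Omega^+\to\mathcal S,\qquad r:\Omega^+\to\mathbb R,\qquad b:\Omega^+\to[0,\beta].$$

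These are the transition, the reward, and the discount factor multiplied by the probability that the episode continues. The Bellman operator is

$$TQ(x)=r(x)+b(x)\max_{a\in\mathcal A}Q(F(x),a).\tag{1}$$

Its continuous fixed point is $Q^*$, and $V^*(s)=\max_{a\in\mathcal A}Q^*(s,a)$. All norms $\|\cdot\|$ are maximum norms. A subscript $\Omega$ indicates restriction to $\Omega$.

### 2.2. GP-Based Critic and Two-Phase Iteration

The values of $F,r,b$ are recorded once on a set $X=\{x_1,\dots,x_L\}\subset\Omega^+$ with empirical measure $\mu$. Fix a strictly positive Lipschitz probability density $p$ on $\Omega^+$, which the algorithm need not know. We say that $X$ has *resolution* $\Delta$ if $\mu$ and $p\,dx$ admit a coupling that moves no point by more than $\Delta$.

For $\theta=(H,v_1,v_0)$ with $H=\operatorname{diag}(h_1,\dots,h_d)$, the critic is the usual posterior mean

$$S_\theta y(x)=k(x,X)\,[k(X,X)+v_0I]^{-1}y,\qquad k(x,x')=v_1e^{-|H^{-1}(x-x')|^2/2}.\tag{2}$$

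For a function $Y$, we write $S_\theta Y$ for $S_\theta(Y|_X)$. The normalized noise level is

$$\lambda=\frac{v_0}{Lv_1(2\pi)^{d/2}\det H}.$$

Fix $\kappa\ge1$. The admissible set $\Theta$ is defined by

$$h_-\le h_i\le h_+,\qquad \Delta^\kappa\le\lambda\le\lambda_+,$$

and we put

$$\ell=\log\frac1\Delta,\qquad \varepsilon=\frac{\Delta}{h_-}+\frac{h_+^2}{h_-}+\lambda_+,\qquad \zeta=h_++\lambda_+\le\varepsilon.\tag{3}$$

With step sizes $\eta_t\in[0,1]$ and $\eta_0=1$, the iteration is

$$\begin{aligned}
&\text{Phase 1: choose any }\theta_t\in\Theta\text{ and set }Q_t=S_{\theta_t}y_t;\\
&\text{Phase 2: }y_{t+1,i}=y_{t,i}+\eta_t\,[TQ_t(x_i)-y_{t,i}],\quad i=1,\dots,L.
\end{aligned}\tag{4}$$

Phase 1 may maximize the evidence over $\Theta$, take one projected gradient step, or follow any other rule. Whenever $\eta_t=1$, Phase 2 may use a new sample set of resolution $\Delta$. For $\eta_t\equiv1$, this is fitted Q-iteration [18] with a retuned GP.

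The recursion in [4] holds the kernel weights fixed while $\theta$ changes and uses fresh transitions. Iteration (4) holds the sample values fixed and reuses stored transitions. Our results concern (4).

Constants $C$ may depend on the control problem, $p$, and $\kappa$, but not on $\Delta,X,\Theta$, or $t$. We always take $\Delta$ sufficiently small, and $f\lesssim g$ means $f\le\ell^Cg$.

### 2.3. Conditions on the Plant

We use either of two conditions.

*Condition 1 (deadbeat controllability with soft limits).* There is an open set $O$ of $\mathbb R^d$ with $\operatorname{supp}b\subset O\subset\Omega$, on which $F$ has a Lipschitz derivative. There are also a Lipschitz gain $K:O\to\mathbb R^{M\times N}$ and an integer $n\ge1$ such that $\Phi=F_s+F_aK$ satisfies

$$\Phi(x_n)\cdots\Phi(x_1)=0\tag{5}$$

whenever $x_j=(s_j,a_j)\in O$ and $s_{j+1}=F(x_j)$.

The limits are soft in the sense that termination becomes certain, in a Lipschitz manner, as they are approached. Section 4.1 verifies (5) for static feedback linearizable plants.

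*Condition 2 (regulation).* We have $b\equiv\beta$, the origin is interior to $\Omega$, and $F(0)=0$. Near the origin $F$ has a Lipschitz derivative, and $(A,B)=(F_s(0),F_a(0))$ is controllable. For some $c_0,C_0>0$,

$$r(x)\le-c_0|x|^2\ \text{ on }\Omega,\qquad V^*(s)\ge-C_0|s|^2\ \text{ on }\mathcal S,\qquad \beta>1-c_0/C_0.\tag{6}$$

Bounds of type (6) are standard in discounted optimal control [19]. Away from the origin, Condition 2 allows clamping, saturation, and any other Lipschitz nonlinearity.

## 3. Two-Phase Value Iteration for Controllable Plants

We begin by showing that GP regression is local and almost translation invariant.

**Proposition 1.** *There is $C$ such that the following holds when $\varepsilon\le\ell^{-C}$. Let $\rho=\ell^3h_+$ and $S=S_\theta$ with $\theta\in\Theta$. For all $y\in\mathbb R^L$, Lipschitz $Y:\Omega^+\to\mathbb R$, and $x,x'\in\Omega$,*

$$|Sy(x)|+h_-|\nabla Sy(x)|\lesssim\|y\|,\tag{7}$$

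$$|SY(x)-Y(x)|+h_-|\nabla SY(x)|\lesssim\sup_{|\xi|\le\rho}|Y(x+\xi)-Y(x)|+\lambda\|Y\|,\tag{8}$$

$$|SY(x)-SY(x')|\lesssim\sup_{|\xi|\le\rho}|Y(x+\xi)-Y(x'+\xi)|+\Delta\operatorname{Lip}Y+(\varepsilon+|x-x'|)\|Y\|.\tag{9}$$

*Moreover, if $\psi_q$ has Fourier transform $[1+(\lambda/q)e^{|H\omega|^2/2}]^{-1}$, then*

$$\Big|SY(x)-\int_{|\xi|\le\rho}\psi_{p(x)}(\xi)Y(x+\xi)\,d\xi\Big|\lesssim\Delta\operatorname{Lip}Y+\varepsilon\|Y\|.\tag{10}$$

*Proof. Step 1: kernel bounds.* Let $q$ lie in the range of $p$, so that $\tau=\log(q/\lambda)\in[0,C\ell]$. Consider $m(\omega)=[1+\exp(\omega\cdot\omega/2-\tau)]^{-1}$ at $\omega+i\omega'$, where $|\omega'|\le(2\tau+4)^{-1/2}$.

If $|\omega|^2\le2\tau+4$, the exponent has imaginary part of modulus at most $1$. Otherwise its real part is at least $|\omega|^2/2-\tau-1/8>1$. Hence $m$ is analytic in this tube and bounded there by $C\min(1,e^{\tau-|\omega|^2/2})$. The same bound holds for $\partial_\tau m=m(1-m)$. Shifting the contour in Fourier inversion gives, for $j=0,1,2$ and some $c>0$,

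$$h_-^j|\nabla^j\psi_q(u)|+|\partial_q\psi_q(u)|\lesssim\mathcal E(u):=\frac{e^{-c|H^{-1}u|/\sqrt\ell}}{\det H}.\tag{11}$$

The function $\mathcal E(u)e^{|u|/(\ell h_+)}$ has integral $\lesssim1$, first absolute moment $\lesssim h_+$, and integral at most $e^{-\ell^2}$ over $|u|>\rho$. It changes by a bounded factor under shifts of length $\Delta\le h_-$. Its translates therefore also have $\mu$-integrals $\lesssim1$.

*Step 2: an identity.* Let $Q=Sy$, and let $g_H$ be the centered Gaussian density with covariance $H^2$. By (2),

$$\lambda Q=g_H*[(y-Q)\mu],\qquad y-Q|_X=v_0[k(X,X)+v_0I]^{-1}y.$$

The second identity gives $\int|y-Q|\,d\mu\le\|y\|$. The first then gives

$$|Q|+h_-|\nabla Q|\le\Delta^{-C}\|y\|\quad\text{on }\mathbb R^d.\tag{12}$$

Add $q\,g_H*Q$ to both sides of the first identity and solve by Fourier transformation. For any constant $z$, the function $Z=Q-z$ satisfies

$$Z=-\frac{z\lambda}{q+\lambda}+\frac1q\psi_q*[(y-z)\mu]+\frac1q\psi_q*[Z\,(q\,du-\mu)].\tag{13}$$

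*Step 3: localization.* Fix $x_0\in\Omega$ and put

$$w(x)=e^{-|x-x_0|/(\ell h_+)},\qquad \mathcal N=\sup_{\mathbb R^d}w\,(|Z|+h_-|\nabla Z|)<\infty.$$

For $|x-x_0|\le\rho$, evaluate (13) and its gradient at $x$, and then set $q=p(x)$. Extend $p$ by zero and split

$$q\,du-\mu=(q-p)\,du+(p\,du-\mu).$$

Since $x$ stays a fixed distance from $\partial\Omega^+$, we have $|q-p(u)|\le C|x-u|$ for every $u$. By (11), the first part contributes $\lesssim h_+\mathcal N$ to $w(|Z|+h_-|\nabla Z|)$. By the coupling and the mean value theorem, the second contributes $\lesssim(\Delta/h_-)\mathcal N$.

For $|x-x_0|>\rho$, use $w\le e^{-\ell^2}$ and (12). Together these estimates give

$$\mathcal N\lesssim\varepsilon\mathcal N+\lambda(|z|+\|y\|)+\max_iw(x_i)|y_i-z|.$$

The first term on the right can be absorbed. Taking $z=0$ proves (7), and taking $z=Y(x_0)$ proves (8).

For $z=0$ and $y=Y|_X$, the last term of (13) at $x_0$ is $\lesssim\varepsilon\|Y\|$. In the middle term, replace $\mu$ by $p\,du$, truncate at distance $\rho$, and replace $p$ by $q$. The total error is $\lesssim\Delta\operatorname{Lip}Y+\varepsilon\|Y\|$, which proves (10). Finally, (9) follows from (10) and (11). □

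Next we describe how controllability is used. One of two nearby trajectories chooses an action, and the other responds. By (9), regression displaces both by the same small vector. The responder must bring the states together despite these displacements.

**Definition 2.** An action $a\in\mathcal A$ is *$\delta$-optimal* at $s$ if $Q^*(s,a)\ge V^*(s)-\delta$, where $0<\delta\le\infty$. A pair $(x,x')$ is *live* if $b(x)b(x')>0$. A *$(\rho,\delta)$-chain with parameters $(n,R,R_*)$* is a sequence of symmetric sets $P_0,\dots,P_n\subset\Omega^+\times\Omega^+$ with the following properties.

1. $P_0$ consists of all pairs at distance at most $\rho$. Every pair in every $P_j$ has distance at most $R$.
2. If $j<n$, $(x,x')\in P_j$ is live, and $a$ is $\delta$-optimal at $F(x)$, then there is a response $a'\in\mathcal A$ such that
$$\big((F(x),a)+\xi,\ (F(x'),a')+\xi\big)\in P_{j+1}\quad\text{for all }|\xi|\le\rho.$$
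3. Every live pair in $P_n$ satisfies $|F(x)-F(x')|\le R_*$.

A rule for choosing responses *generates* sets $P_j$ by including exactly the pairs in property 2 and their reversals. We write

$$o_j(E)=\sup_{(x,x')\in P_j}|E(x)-E(x')|,$$

with the value $0$ if $P_j$ is empty.

**Proposition 3.** *(a) Suppose that for all small $\rho$ there is a chain with fixed $n$, $R\le C\rho$, and $R_*\le\rho/2$. Then $Q^*$ is Lipschitz.*

*(b) Suppose that $Q^*$ is Lipschitz and Proposition 1 applies. There is $\Lambda=\ell^{C_1}$, with $C_1\ge1$ independent of the chain, such that the following holds. Take an $(\ell^3h_+,\delta)$-chain satisfying*

$$\Gamma^2(\varepsilon+R+R_*/h_-)\le1,\qquad \Gamma=(2\Lambda)^{n+3},\tag{14}$$

*and define the norm*

$$\mathcal L(E)=\|E\|+\sum_{j=0}^n(2\Lambda)^{j+1}o_j(E)+\Lambda^{-2}h_-\operatorname{Lip}E.$$

*For every Lipschitz $Y=Q^*+E$ and every $\theta\in\Theta$,*

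$$\|S_\theta Y-Q^*\|_\Omega\le\Lambda(\|E\|+\zeta).\tag{15}$$

*If also $2\Lambda(\|E\|+\zeta)\le\delta$, then*

$$\mathcal L(TS_\theta Y-Q^*)\le\tfrac{1+\beta}2\,\mathcal L(E)+\Gamma(\zeta+R).\tag{16}$$

*Proof.* (a) Let $\omega$ be the modulus of continuity of $Q^*$. For a pair in $P_j$, equation (1) gives

$$|Q^*(x)-Q^*(x')|\le CR+\min(b(x),b(x'))\,|V^*(F(x))-V^*(F(x'))|.$$

If the pair is live and $j<n$, take an optimal action at the successor with the larger value. Property 2 with $\xi=0$ bounds the last difference by $o_{j+1}(Q^*)$. For a live pair with $j=n$, it is at most $\omega(R_*)$. Thus $\omega(\rho)\le C\rho+\omega(\rho/2)$. Iterating and using continuity gives $\omega(\rho)\le2C\rho$.

(b) Put $Q=S_\theta Y$ and $V=\max_{a\in\mathcal A}Q(\cdot,a)$. The new error is

$$E'=TQ-Q^*=b\cdot(V-V^*)\circ F.$$

Write $e=\|E\|$, $f=h_-\operatorname{Lip}E$, and $o_j=o_j(E)$, and use primes for the same quantities of $E'$. Applying (8) to $Q^*$ and (7) to $E$ gives

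$$\|S_\theta Q^*-Q^*\|_\Omega\lesssim\zeta,\qquad \|Q-Q^*\|_\Omega+h_-\operatorname{Lip}_\Omega(Q-Q^*)\lesssim e+\zeta.\tag{17}$$

This proves (15). Applying (8) to $E$ as well, we obtain, for large $C_1$,

$$e'\le\beta e+\Lambda(o_0+\varepsilon e+\zeta),\qquad f'\le\Lambda(e+\zeta).\tag{18}$$

Let $\varepsilon'=\varepsilon+R+R_*/h_-$ and $o_{n+1}=0$. We claim that

$$o_j'\le\Lambda\,[o_{j+1}+\varepsilon'(e+f)+\zeta+R],\qquad0\le j\le n.\tag{19}$$

Take a pair in $P_j$ with successors $s,s'$. The variation of $b$ contributes $\lesssim R(e+\zeta)$. It remains to bound the difference of $V-V^*$ at $s$ and $s'$ when the pair is live. For $j=n$, (17) bounds it by $\ell^C(R_*/h_-)(e+\zeta)$.

For $j<n$, order the pair so that $V(s)\ge V(s')$, and let $a$ maximize $Q(s,\cdot)$. By (15), $a$ is $\delta$-optimal. If $a'$ is its response, then

$$0\le V(s)-V(s')\le Q(s,a)-Q(s',a')\lesssim o_{j+1}+\varepsilon'(e+f)+\zeta+R.$$

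Here we applied (9) and property 2 to $S_\theta E$, and (17) to $S_\theta Q^*$. Since $|V^*(s)-V^*(s')|\le CR$, the claim follows.

Adding (18) and (19) with the weights of $\mathcal L$ yields

$$\mathcal L(E')\le(\beta+\Lambda^{-1})e+\frac12\sum_{j=0}^n(2\Lambda)^{j+1}o_j+\Gamma\varepsilon'(e+f)+\Gamma(\zeta+R).$$

By (14), $\Gamma\varepsilon'\le\Lambda^{-3}$. This proves (16). □

To apply this to (4), set $Y_1=TQ_0$ and $Y_{t+1}=(1-\eta_t)Y_t+\eta_tTQ_t$. Then $y_t$ is the restriction of $Y_t$ to the current sample set. Write $\mathcal L_t=\mathcal L(Y_t-Q^*)$. Whenever (16) applies, convexity gives

$$\mathcal L_{t+1}\le\Big(1-\frac{1-\beta}2\eta_t\Big)\mathcal L_t+\eta_t\Gamma(\zeta+R).\tag{20}$$

**Theorem 4.** *Assume Condition 1. There is $C$ such that, if $\Delta$ is small and $\varepsilon\le\ell^{-C}$, then for every $y_0$, every sequence $\theta_t\in\Theta$, and every $t\ge1$,*

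$$\|Q_t-Q^*\|_\Omega\le\ell^C\Big[(1+\|y_0\|)\exp\Big(-\frac{1-\beta}2\sum_{k=1}^{t-1}\eta_k\Big)+h_++\lambda_+\Big].\tag{21}$$

*Proof.* For small $\rho$, generate $P_0,\dots,P_n$ with $\delta=\infty$ by the following rule. Given successors $s,s'$ and an action $a$, respond with

$$a'=a+K(s,a)(s'-s)$$

if $(s,a)$ is within $\rho$ of $\operatorname{supp}b$. Otherwise take $a'=a$; the resulting pairs are not live. Since $n$ is fixed, all pair distances are $O(\rho)$. Since $\operatorname{supp}b$ is a compact subset of $O$, all responses are admissible.

Take a live pair in $P_n$, and let $(x_j,x_j')\in P_j$ be a sequence of pairs that generates it. All of them are live, so every response used the gain. The differences $\sigma_j=F(x_j')-F(x_j)$ satisfy

$$\sigma_j=\pm\Phi(x_j)\sigma_{j-1}+O(\rho^2),\qquad1\le j\le n,$$

where the sign accounts for reversals.

The state component of $x_{j+1}$ is within $O(\rho)$ of $F(x_j)$. Hence the exact trajectory from $x_1$ with the same actions stays within $O(\rho)$ of the points $x_j$, and in particular stays in $O$. By (5), $\Phi(x_n)\cdots\Phi(x_1)=O(\rho)$. Since $\sigma_0=O(\rho)$, we have a chain with

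$$R=O(\rho),\qquad R_*=O(\rho^2).$$

Proposition 3(a) shows that $Q^*$ is Lipschitz. Now take $\rho=\ell^3h_+$. Then $\Gamma\lesssim1$, $R\lesssim h_+$, and $R_*/h_-\lesssim\varepsilon$, so (14) holds. Since $\delta=\infty$, (20) holds at every step. Finally, (7) gives $\mathcal L_1\lesssim1+\|y_0\|$. Iterating (20) and applying (15) proves (21). □

For regulation, controllability is needed only at the equilibrium. Put

$$\Xi=\exp\big((\log\ell)^2\big)=\Delta^{-o(1)}.$$

**Theorem 5.** *Assume Condition 2, and let $y_0=Y_0|_X$ for a fixed Lipschitz function $Y_0$. There are constants $C,C'$, also depending on $Y_0$, with the following property. Suppose that $\Delta$ is small, $h_+/h_-\le\ell^\kappa$, $\varepsilon\le\Xi^{-C}$, and $\eta_t=1$ for $t<t_0=\lceil C'\log\ell\rceil$. Then for every sequence $\theta_t\in\Theta$ and every $t\ge t_0$,*

$$\|Q_t-Q^*\|_\Omega\le\exp\Big(-\frac{1-\beta}2\sum_{k=t_0}^{t-1}\eta_k\Big)+\Xi^C(h_++\lambda_+).\tag{22}$$

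*Proof. Step 1: constructing chains.* Put $J=-V^*\ge0$ and $\vartheta=(1-c_0/C_0)/\beta\in[0,1)$. If $a$ is $\delta$-optimal at $s$, then (1) and (6) give

$$c_0|(s,a)|^2\le J(s)+\delta,\qquad J(F(s,a))\le\vartheta J(s)+\delta/\beta.\tag{23}$$

By controllability, there is a constant matrix $K$ with $(A+BK)^N=0$. Let $\delta\le\delta_0$, where $\delta_0$ is a small constant, and let $n_1\ge1$ be the least integer with $\vartheta^{n_1}\|J\|\le\delta$. Respond with $a'=a$ for $n_1$ rounds, and then with $a'=a+K(s'-s)$ for $k$ blocks of $N$ rounds.

We claim that, for some constant $C_2$, this generates a chain with

$$n\le C_2\log(1/\delta)+kN,\qquad R=\delta^{-C_2}\rho,\qquad R_*=\delta^{k/3}R,\tag{24}$$

provided $R\le\delta$ and $\omega(2R\operatorname{Lip}F)\le\delta$. Here $\omega$ is again the modulus of continuity of $Q^*$.

We prove by induction that pair distances are at most $R$ and that both points of every pair in $P_j$ satisfy

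$$J(F(x))\le\vartheta^j\|J\|+C\delta.\tag{25}$$

In each of the first $n_1$ rounds, distances grow by at most the factor $\max(1,\operatorname{Lip}F)$. In later rounds, (23) and (25) give $|(s,a)|\le C\sqrt\delta$. The response is therefore admissible, and successor differences obey

$$\sigma_{j+1}=\pm\big(A+BK+O(\sqrt\delta)\big)\sigma_j.$$

They grow by a bounded factor within a block, and each complete block multiplies them by at most $C\sqrt\delta\le\delta^{1/3}$. Since $n_1=O(\log(1/\delta))$, the distances satisfy (24). Both new points then lie within $2R$ of $(s,a)$, so (23) and the assumption on $\omega$ propagate (25). This proves the claim.

Taking $\delta=\delta_0$ and a large fixed $k$, Proposition 3(a) shows that $Q^*$ is Lipschitz.

*Step 2: choosing a chain.* Take $\rho=\ell^3h_+$ and $\delta=\Lambda^{-3(2N+1)}$. Then $R\lesssim h_+$, so the provisos for (24) hold. Moreover,

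$$\Gamma^2R_*/h_-\le\Xi^{C_3}(4^N/\Lambda)^k,$$

with $C_3$ independent of $k$. A suitable $k=O(\log\ell)$ makes this at most $1/2$. For that choice $\Gamma\le\Xi^{O(1)}$, so (14) holds when the constant in $\varepsilon\le\Xi^{-C}$ is large enough.

*Step 3: entering the invariant region.* The exact iterates $Z_t=T^tY_0$ satisfy

$$\|Z_t-Q^*\|\le C_4\beta^t,\qquad \operatorname{Lip}Z_t\le C_4^{t+1}.$$

Choose $C'$ so that $C_4\beta^{t_0-1}\le\delta/(32\Lambda)$. For $t<t_0$, (7) and (8) give

$$\|Y_{t+1}-Z_{t+1}\|\lesssim\|Y_t-Z_t\|+C_4^{t+1}\zeta.$$

Hence $\|Y_t-Z_t\|\le\Xi^{O(1)}\zeta$ for $t\le t_0$. Together with the Lipschitz bounds on $Z_{t_0}$ and $Q^*$, this gives $o_j(Y_{t_0}-Q^*)\le\Xi^{O(1)}\zeta$ for every $j$. The second inequality of (18), which needs no restriction on $E$, controls the Lipschitz term of $\mathcal L$. Therefore

$$\mathcal L_{t_0}\le\frac{\delta}{16\Lambda}+\Xi^{O(1)}\zeta\le\frac\delta{4\Lambda}.$$

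For large $C$, both $\zeta$ and $2\Gamma(\zeta+R)/(1-\beta)$ are also at most $\delta/(4\Lambda)$. By induction, (20) applies and $\mathcal L_t\le\delta/(4\Lambda)$ for all $t\ge t_0$. Iterating (20) and applying (15) proves (22). □

**Corollary 6.** *Draw $L$ samples independently from $p$, and take $y_0=0$ and $\eta_t\equiv1$. There are ranges $\Theta$ such that, with probability $1-O(1/L)$, simultaneously for all sequences $\theta_t\in\Theta$ and all $t\ge C\log L$,*

$$\|Q_t-Q^*\|_\Omega\le\begin{cases}L^{-1/d}(\log L)^C&\text{under Condition 1},\\ L^{-1/d+o(1)}&\text{under Condition 2}.\end{cases}$$

*Proof.* On a bounded connected Lipschitz domain in dimension $d\ge2$, an independent sample from a density bounded above and below has resolution $\Delta=CL^{-1/d}\log L$ with probability $1-O(1/L)$ [20, Theorem 1.1]. Take $\lambda_+=\Delta$ and $h_+=\ell h_-$. Apply Theorem 4 with $h_-=\Delta\ell^{C+1}$, or Theorem 5 with $h_-=\Delta\Xi^{C+1}$. □

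The values can also be updated one at a time.

**Corollary 7.** *Under the hypotheses of Theorem 4, fix $X$. In Phase 2 update only one coordinate, chosen uniformly and independently of the past and of $\theta_t$. If the step sizes are deterministic, $\sum\eta_t=\infty$, and $\sum\eta_t^2<\infty$, then almost surely*

$$\limsup_t\|Q_t-Q^*\|_\Omega\lesssim\zeta.$$

*Proof.* Put $\eta_t'=\eta_t/L$ and $G_t=1+\max_{k\le t}\|y_k\|$. Then

$$y_{t+1}=(1-\eta_t')y_t+\eta_t'(TQ_t|_X+w_t),$$

where the $w_t$ are martingale differences and, by (7), $w_t/G_t$ is bounded. Let $Y_0$ be a Lipschitz interpolant of $y_0$, and define $Y_t$ by the recursion preceding (20), with steps $\eta_t'$. Then $y_t=Y_t|_X+z_t$, where $z_0=0$ and $z_{t+1}=(1-\eta_t')z_t+\eta_t'w_t$.

The series $\sum\eta_t'w_t/G_t$ converges almost surely. Kronecker's lemma with weights $G_t/\prod_{k\le t}(1-\eta_k')$ gives $z_t=o(G_t)$. Extend $z_t$ by a fixed linear Lipschitz interpolation and apply (16). This gives (20) with steps $\eta_t'$ and an additional term $\eta_t'\,o(G_t)$.

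Along each such path, $G_t\le\text{const}+2\max_{k\le t}\mathcal L_k$. Hence $\mathcal L_t$ is bounded, the additional term is $o(\eta_t')$, and $\limsup\mathcal L_t\lesssim\zeta$. Now use (15). □

*Remark 8.* Under Condition 1, the exponent $1/d$ is optimal over Lipschitz rewards. Any $L$ samples miss a ball of radius $cL^{-1/d}$ in $\Omega$. Adding to $r$ a Lipschitz bump of comparable height in that ball leaves the data unchanged. By (1), it changes $Q^*$ in maximum norm by at least half that height.

*Remark 9.* Measurements outside $\Omega$ can be avoided by reflecting the samples across its faces. Extend $F,r,b,p$ evenly to the $3^d$ mirror images, renormalizing $p$. Under Condition 1, extend $b$ by zero instead. All hypotheses are preserved.

## 4. Examples and Discussion

### 4.1. Plants Covered by the Theorems

Suppose that smooth changes of state $Z(s)$ and input $U(s,a)$, with $Z'$ and $U_a$ invertible, give

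$$Z(F(s,a))=A_0Z(s)+B_0U(s,a)$$

near $\operatorname{supp}b$, where $(A_0,B_0)$ is controllable. Choose $K_0$ with $(A_0+B_0K_0)^N=0$, and set $K=U_a^{-1}(K_0Z'-U_s)$. Differentiation gives

$$Z'(F(x))\,\Phi(x)=(A_0+B_0K_0)\,Z'(s).$$

The product in (5) telescopes and vanishes for $n=N$. Thus (5) holds for every controllable linear plant. It also holds for the Euler discretization of the simple pendulum in [4], wherever the cosine of the angle is nonzero. The algorithm never uses $Z$, $U$, or $K$.

Theorem 5 does not require feedback linearizability. For a positive definite quadratic cost, (6) holds for all $\beta$ near $1$ if every $s\in\mathcal S$ has an admissible trajectory with $|x_t|\le C\varrho^t|s|$, for fixed $C$ and $\varrho<1$.

### 4.2. The Necessity of a Condition on the Limits

Maximization is known to accumulate overestimates [21]. We show that, at a saturation limit, it can accumulate the Gibbs overshoot of the GP without bound. Let

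$$G=\frac12+\frac{\operatorname{Si}(\pi)}\pi=1.0894\ldots,\qquad \operatorname{Si}(z)=\int_0^z\frac{\sin v}v\,dv.$$

Let $[\,\cdot\,]$ denote clipping to $[-1,1]$. For $A>1$, put $\alpha=\log(1/\beta)/\log A$ and consider

$$\mathcal S=[-1,1],\quad \mathcal A=[0,A+2],\quad F(s,a)=[As+a],\quad b\equiv\beta,\quad r(s)=-\big([s]_+^\alpha-\beta\big)_+.\tag{26}$$

The reward is Lipschitz, since it vanishes for $s\le1/A$. Substitution in (1) shows that $V^*(s)=-s_+^\alpha$. Because of the lower action limit, positive states cannot be recovered.

**Theorem 10.** *Let $1/G<\beta<1$, and let $A$ be sufficiently large. For (26), take $p$ constant, $H=hI$, a fixed $\lambda\in[h^\kappa,h]$, and any sample set of resolution $\Delta=h^2$. For all sufficiently small $h$, iteration (4) with $y_0=0$ and $\eta_t\equiv1$ satisfies*

$$\liminf_{t\to\infty}\|Q_t\|_\Omega^{1/t}\ge\frac{1+\beta G}2>1.$$

*Proof.* We choose a large constant $D$ depending on $\beta$, then $A\ge D^2$ large enough that $\alpha\le1/8$ and $\alpha\log D\le D^{-1/2}$, and finally $h$ small. Here $\varepsilon\le3h$.

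*Step 1: reduction to monotone profiles.* Put

$$\tau=\log(p/\lambda),\qquad u=h/\sqrt{2\tau},\qquad w=\sqrt{A^2+1},\qquad \gamma(\omega)=\big(1+e^{\tau(\omega^2-1)}\big)^{-1}.$$

Let $\varphi$ have Fourier transform $\gamma/\gamma(0)$, and put $\varphi_w=w^{-1}\varphi(\cdot/w)$. The image of $\psi_p\,d\xi$ under $\xi\mapsto(A\xi_1+\xi_2)/u$ has density $\gamma(0)\varphi_w$. In particular $\int|\varphi|\lesssim1$, and $\gamma(0)=1-O(h)$.

Fourier inversion gives

$$\int_z^\infty\varphi=\int_0^\infty\Big(\frac12-\frac{\operatorname{Si}(cz)}\pi\Big)\frac{-\gamma'(c)}{\gamma(0)}\,dc.$$

As $h\to0$, the probability density $-\gamma'/\gamma(0)$ concentrates at $1$, and its mean of $1/c$ tends to $1$. Recall that $0\le\operatorname{Si}(z)\le\pi$ and $|\operatorname{Si}(z)-\pi/2|\le1/z$ for $z>0$. Hence $\chi(z)=\int_z^\infty\varphi-\mathbf 1_{z<0}$ satisfies

$$|\chi(z)|\le\min\big(\tfrac12,|z|^{-1}\big),\qquad \chi(z)\ge G-1-\tfrac2D>0\ \text{ for }|z+\pi|\le\tfrac1D.\tag{27}$$

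For $\sigma\in\mathbb R$, write $V_t(\sigma)=\max_{a\in\mathcal A}Q_t([u\sigma],a)$. Set $W_0=0$ and

$$W_{t+1}(\sigma)=r(u\sigma)+\beta\sup_{v\ge A\sigma}(\varphi_w*V_t)(v),\qquad|\sigma|\le1/u,$$

extended by constants outside this interval. Each $W_t$ is continuous and nonincreasing.

Apply (10) to $TQ_t$, bounding its Lipschitz constant by (7). This shows that $Q_{t+1}(s,a)$ differs from

$$r(s)+\beta(\varphi_w*V_t)\big((As+a)/u\big)$$

by $\lesssim h(1+\max_{j\le t}\|V_j\|)$. The largest admissible value of $As+a$ is at least $2$. Beyond $2/u$, the convolution is constant up to the same error. Therefore

$$\|V_{t+1}-W_{t+1}\|\lesssim h\big(1+\max_{j\le t}\|V_j\|\big),\tag{28}$$

and consequently $\max_{j\le t}\|V_j\|\le1+2\max_{j\le t}\|W_j\|$.

Let $\nu_t=-dW_t\ge0$ and $g_t=\varphi_w*W_t$. For $|\sigma|\le1/u$ we obtain

$$\begin{aligned}
W_{t+1}(\sigma)&=r(u\sigma)+\beta\sup_{v\ge A\sigma}g_t(v)+\xi_t(\sigma),\\
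g_t(v)&=W_t(v)+\int\chi\Big(\frac{v-v'}w\Big)\,\nu_t(dv'),
\end{aligned}\tag{29}$$

with $\|\xi_t\|\lesssim h(1+\max_{j\le t}\|W_j\|)$.

*Step 2: the edge stays sharp.* Let $m_*=u^\alpha$, and let $\nu^*$ have density $\alpha m_*v^{\alpha-1}$ on $(0,1/u)$. The measure $\nu_t^\circ$ corresponding to exact value iteration from zero is the restriction of $\nu^*$ to $[A^{-t}/u,1/u]$. It satisfies

$$\nu_{t+1}^\circ(I)=\nu_1^\circ(I)+\beta\nu_t^\circ(AI).$$

Put $m_t=\nu_t([-D,D])$ and $\bar m_t=m_*+\max_{j\le t}m_j$. We prove by induction that $|W_t(1/u)|\le5(1+\bar m_t)/(1-\beta)$ and that

$$|\nu_t(I)-\nu_t^\circ(I)|\le\bar m_tz^{-1/2}\tag{30}$$

for every $z\ge D$ and every interval $I$ disjoint from $(-z,z)$. Both statements hold at $t=0$.

Assume them up to time $t$. Then $\nu_j(\mathbb R)\le1+3\bar m_t$ for $j\le t$. Since $\bar m_t\ge u^{1/8}$, it follows that $\|\xi_t\|\le u^{3/4}\bar m_t$. Evaluating (29) at $1/u$ gives

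$$|W_{t+1}(1/u)|\le\beta|W_t(1/u)|+2+4\bar m_t,$$

which propagates the first statement.

Now let $|v|=Az$ with $z\ge D$. By (27),

$$|g_t(v)-W_t(v)|\le\int\min\Big(\frac12,\frac w{|v-v'|}\Big)\,\nu_t(dv').$$

In the rest of the proof, $C$ denotes absolute constants; note that $A^\alpha=1/\beta<2$.

- On $|v'|\le|v|/2$, the integrand is at most $4/z$ and the mass is at most $C\bar m_tz^\alpha$.
- On each remaining half-line, the superlevel sets of the integrand are intervals. By (30), replacing $\nu_t$ by $\nu_t^\circ\le\nu^*$ costs at most $C\bar m_t(Az)^{-1/2}$.
- The integral against $\nu^*$ over these half-lines is at most $Cm_*z^{\alpha-1}(1+\log z)$.

For large $D$ and $A$, these bounds imply

$$\sup_{|v|\ge Az}|g_t(v)-W_t(v)|\le\tfrac18\bar m_tz^{-1/2}.\tag{31}$$

To prove (30) at time $t+1$, we may take $I\subset[-1/u,1/u]$ and $z\le1/u$. If $I\subset[z,\infty)$, monotonicity and (31) show that, on $I$, the supremum in (29) is within $\bar m_tz^{-1/2}/8$ of $W_t(A\sigma)$. If $I\subset(-\infty,-z]$, the exact measures vanish on $I$ and $AI$, and the supremum decreases across $I$ by at most $\nu_t(AI)+\bar m_tz^{-1/2}/4$. In both cases,

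$$|\nu_{t+1}(I)-\nu_{t+1}^\circ(I)|\le\bar m_t\big[(Az)^{-1/2}+\tfrac14z^{-1/2}+2u^{3/4}\big]\le\bar m_tz^{-1/2}.$$

This completes the induction.

*Step 3: the edge grows.* Put $v_0=-\pi w\in[-AD,-D]$. By (29) and (31),

$$m_{t+1}\ge\beta\Big[\nu_t([v_0,AD])+\int\chi(-\pi-v/w)\,\nu_t(dv)\Big]-CD^{-1/2}\bar m_t.$$

Choose $t_1$ with $A^{-t_1}/u\le D$. By (30), the first term in brackets is at least

$$m_t+(1/\beta-1)\,m_*\mathbf 1_{t\ge t_1}-D^{-1/2}\bar m_t.$$

By (27), the integral over $[-D,w/D]$ is at least $(G-1-2/D)m_t$. By (27) and (30), the rest of the integral has modulus at most

$$CD^{-1/2}\bar m_t+\int_{w/D}^\infty\min\big(\tfrac12,w/v\big)\,\nu^*(dv)\le CD^{-1/2}\bar m_t+C\alpha m_*\log D.$$

Consequently,

$$m_{t+1}\ge\beta Gm_t+(1-\beta)m_*\mathbf 1_{t\ge t_1}-CD^{-1/2}\bar m_t.\tag{32}$$

Fix $D$ so that $CD^{-1/2}\le\min(\beta G-1,1-\beta)/4$. If $m_t<m_*$ for all $t$, then (32) gives $m_{t+1}\ge m_t+(1-\beta)m_*/2$ for all $t\ge t_1$, which is impossible.

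At the first time with $m_t\ge m_*$, we have $\bar m_t\le2m_t$, and hence

$$m_{t+1}\ge\tfrac12(1+\beta G)\,m_t.$$

Both inequalities persist by induction. Finally, (28) gives $\|Q_t\|_\Omega\ge m_t/2-u^{3/4}\bar m_t$, which proves the theorem. □

The samples and hyperparameters in this example satisfy the requirements of Theorem 4. If $b$ is replaced by any Lipschitz function with values in $[0,\beta]$, supported in the interior of $\Omega\cap\{|As+a|<1\}$, then Condition 1 holds with $K=-A$ and $n=1$. For small $h$, the same critic is then globally stable.

## 5. Conclusions and Future Work

For dense samples and hyperparameters in the stated ranges, Conditions 1 and 2 each provide a Lyapunov function for the two-phase iteration. It is global under the first condition and local under the second. The hyperparameters need not converge, and no relation between the speeds of the two phases is required. Theorem 10 shows that dense samples and a narrow kernel alone are not sufficient.

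The results have clear limits. They give convergence to a neighborhood of $Q^*$, not convergence to a point. They assume deterministic transitions, exact rewards, and exact maximization, and their constants may be large. The two conditions are sufficient, and we do not claim that they are necessary. It remains to treat noisy transitions, to obtain faster rates when $Q^*$ is smooth, and to decide whether saturation also causes divergence for weakly unstable plants.
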